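# Minimax Precision Matrix Estimation for Arbitrarily Many Compositional Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study estimation of the sparse precision matrix of latent log-abundances from $d$ compositional vectors with total dimension $p$ and smallest dimension $p_d$. The existing entrywise error bound contains the term $M_p^2\sqrt p/p_d$, where $M_p$ bounds the matrix $\ell_1$-norm, and so is uninformative unless $p_d\gg\sqrt p$. For matrices whose columns lie in an $\ell_q$-ball of size $s$, we give a polynomial-time estimator for which this term is at most of order $\min\{M_p^2/p_d,(sM_p^2/p_d)^{1/q}\}$. For $q=0$ the term vanishes when $sM_p^2/p_d$ is below a constant. The bound holds for every $d$ under a fourth-moment condition, and its sampling term is the optimal rate for observed abundances. When sufficiently many vectors have dimension comparable to $p_d$, we prove matching lower bounds with no logarithmic gap. These reveal a transition at node degree $\sqrt{p_d}$, far below the limit of identifiability, at which the required sample size changes from logarithmic to at least polynomial in $p$.

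*Key words and phrases:* Compositional data, graphical models, identifiability, minimax rate, phase transition.

## 1. Introduction

Sequencing experiments report proportions rather than absolute abundances. When several groups of components are measured separately, each group is normalized on its own, and one scale factor per group is lost in every sample. The conditional dependence network of the absolute abundances must then be inferred from several compositional vectors at once.

For a single vector, network estimators include SPIEC-EASI (Kurtz et al., 2015), gCoda (Fang et al., 2017) and the robust procedure of Liang, Wu and Ma (2022). The CARE estimator of Zhang, Wang and Lin (2025) adapts CLIME (Cai, Liu and Luo, 2011). It has entrywise error of order $M_p\sqrt{(\log p)/n}+M_p^2/\sqrt p$ from $n$ samples.

For multiple vectors, methods were proposed by Tipton et al. (2018) and Fang (2023). The strongest guarantee we know of is Theorem 1 of Zhang, Fang and Hu (2026), by which their Amcoda estimator has entrywise error of order

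$$
M_p\sqrt{\frac{\log p}{n}}+M_p^2\,\frac{\sqrt p}{p_d}. \tag{1.1}
$$

The second term does not decrease with $n$, grows when vectors are added, and does not benefit from exact sparsity.

This paper replaces (1.1) by a bound in which the number of vectors enters only through $\log p$ (Theorem 1). The second term shrinks by a factor of at least $\sqrt p$, and it disappears for sufficiently sparse networks even when every vector has bounded dimension. Our moment condition is not comparable with the tail condition behind (1.1), so we also improve (1.1) under its original assumptions (Theorem 2). We then show that Theorem 1 is minimax optimal when there are many vectors (Theorem 3). The lower bound uses a mechanism unavailable for a single vector: an undetectable perturbation is amplified along a tree of compositional vectors.

Several tools come from earlier work. The model has the sparse-minus-low-rank form studied by Chandrasekaran, Parrilo and Willsky (2012) and Ren and Zhou (2012). Our estimators use the columnwise quadratic loss of Liu and Luo (2015), medians of means (Lugosi and Mendelson, 2019), robust gradient steps (Prasad et al., 2020) and the debiasing formula of Janková and van de Geer (2015). The decreasing thresholds, and the product condition under which they converge, parallel Netrapalli et al. (2014). The optimal entrywise rate for fully observed Gaussian data is due to Ren et al. (2015). We use moment matching as in Cai and Low (2011); see Kotekal and Gao (2024) for the related problem of a shifted sparse vector. A different logarithmic-to-polynomial transition is known for latent tree models (Mossel, Roch and Sly, 2013).

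Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Supplementary Material below.

## 2. Methods

### 2.1 Preliminaries

For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_2$ are operator norms, $\|\cdot\|_{\max}$ is the largest absolute entry and $\|\cdot\|_{\rm F}$ is the Frobenius norm. The standard basis vectors are $e_j$, and $0^0=0$. The letters $c,C$ denote positive constants that may change between lines. They never depend on $n$, $d$, the dimensions, $s$ or $M_p$.

Partition $\{1,\dots,p\}$ into blocks $I_1,\dots,I_d$ of sizes $p_1\ge\dots\ge p_d\ge2$. The latent vector $Y\in\mathbb R^p$ has covariance $\Sigma_0$ and precision matrix $\Omega_0=(\omega^0_{kl})$, with columns $\omega_j$. We observe $n\ge2$ independent copies of $X$, where

$$
X_j=\frac{\exp(Y_j)}{\sum_{k\in I_i}\exp(Y_k)},\qquad j\in I_i .
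$$

Let $u_i$ be the indicator vector of $I_i$ scaled to unit length, and put $U=(u_1,\dots,u_d)$, $P=UU^\top$ and $G=I-P$. Observing $X$ is equivalent to observing $G\log X=GY$, whose covariance is $\Sigma_c=G\Sigma_0G$.

We use the matrix class of Zhang, Fang and Hu (2026),

$$
\mathcal U=\Big\{\Omega\succ0:\ \max_l\sum_k|\omega_{kl}|^q\le s,\ \ \|\Omega\|_1\le M_p,\ \ r^{-1}I\preceq\Omega\preceq rI\Big\},
$$

where $0\le q<1$ and $r>1$ are constants and $s,M_p\ge1$. Throughout, $\log p\le n$. Define

$$
\lambda=\sqrt{\frac{\log p}{n}},\qquad M=\min\{M_p,s^{1/(2-q)}\},\qquad \mu=\min\Big\{1,\frac{M^2}{p_d}\Big\}.
$$

Our rate is the sum of a sampling term $\psi$ and a compositional term $\iota$:

$$
\psi=\lambda+\min\{M_p\lambda,\ s\lambda^{2-q}\},\qquad
\iota=\begin{cases}\min\{\mu,(s\mu)^{1/q}\},&0<q<1,\\ \mu\,1\{s\mu>c_0\},&q=0.\end{cases} \tag{2.1}
$$

The constant $c_0\in(0,1]$ is fixed in Theorem 1.

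For $\Omega\succ0$, write

$$
B(\Omega)=\Omega U(U^\top\Omega U)^{-1},\qquad L(\Omega)=B(\Omega)U^\top\Omega,\qquad \Phi(\Omega)=\Omega-L(\Omega).
$$

Direct multiplication gives $\Phi(\Omega)U=0$ and $\Phi(\Omega)\Omega^{-1}G=G$. Thus $\Phi(\Omega)$ is the Moore–Penrose inverse of $G\Omega^{-1}G$, as shown in Proposition 1 of Zhang, Fang and Hu (2026). Put $B_0=B(\Omega_0)$, $L_0=L(\Omega_0)$ and $\Omega_c=\Phi(\Omega_0)$.

**Proposition 1.** *Suppose $\Omega_0\in\mathcal U$.*

*(a) For all $j$, $\|U^\top\omega_j\|_2\le r\sqrt\mu$ and $\|L_0e_j\|_2\le r^2\sqrt\mu$. Also $\|L_0\|_{\max}\le r^3\mu$.*

*(b) If $\Omega=\Omega_0+\Delta$ is symmetric and $\|\Delta\|_1\le1/(2r)$, then*

$$
\|\Omega+\Phi(\Omega)-\Phi(\Omega)\Sigma_c\Phi(\Omega)-\Omega_0\|_{\max}\le C(\mu+\|\Delta\|_{\max})\|\Delta\|_1 .
$$

*(c) If $q=0$ and $s\le p_d/(72r^4)$, then $\Phi$ is injective on $\mathcal U$, so $\Omega_0$ is identifiable.*

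Part (a) bounds the error of using $\Omega_c$ in place of $\Omega_0$. Part (b) gives an update that depends on the population only through $\Sigma_c$ but has $\Omega_0$ as a fixed point. None of these bounds involves $d$ (proofs in Supplementary Text S1).

### 2.2 Iteratively corrected estimation

Pair the observations and form the differences $\xi=G(\log X-\log X')/\sqrt2$, which have mean zero and covariance $\Sigma_c$. Take disjoint batches indexed by $(i,t)\in\{1,2,3\}\times\{1,2,\dots\}$, where batch $(i,t)$ holds $n_t=\lfloor n/(10t^3)\rfloor$ differences. There are enough differences because $\sum_t t^{-3}<1.21$.

Fix $\theta>0$. From batch $(i,t)$ form $k_t=\lceil8(\theta+2)t\log p\rceil$ groups of size $\lfloor n_t/k_t\rfloor$. For $p\times p$ matrices $A$ and $A'$, let $S_{i,t}[A,A']$ be the entrywise median of the group averages of $A^\top\xi\xi^\top A'$. Set it to zero if $n_t<k_t$.

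Let $\mathcal S_\delta$ denote entrywise soft thresholding at level $\delta$, and let $\mathcal P$ project each column onto the Euclidean ball of radius $r$. Given constants $C_0,C_1,C_2\ge1$, the estimator $\widehat\Omega$ is computed in three steps.

**Step 1 (pilot).** Let $t_1=\lceil2r^2\log(e/\lambda)\rceil$ and $V_{t_1+1}=0$. For $t=t_1,\dots,1$, set

$$
V_t=\mathcal P\,\mathcal S_{C_0t^2\lambda}\Big\{V_{t+1}-r^{-1}\big(S_{1,t}[I,V_{t+1}]+PV_{t+1}-I\big)\Big\}.
$$

**Step 2 (debiasing).** Put $\Theta=GV_1$ and $Z=\Theta+\Theta^\top-S_{2,1}[\Theta,\Theta]$. If $\psi\ge\mu$ or $s\mu^{1-q}>c_0$, return $\widehat\Omega=\mathcal S_{C_1(\psi+\mu)}(Z)$.

**Step 3 (compositional correction).** Otherwise let $\delta_t=2^tC_2(\lambda+\iota)$, and let $t_2$ be the least nonnegative integer with $\delta_{t_2}\ge2C_1\mu$. Start from $Z_{t_2}=Z$. For $t=t_2,\dots,1$, set

$$
\widetilde\Omega_t=\mathcal S_{\delta_t}(Z_t),\qquad
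Z_{t-1}=\widetilde\Omega_t+\Phi(\widetilde\Omega_t)-S_{3,t}[\Phi(\widetilde\Omega_t),\Phi(\widetilde\Omega_t)].
$$

Return $\widehat\Omega=\mathcal S_{\delta_0}(Z_0)$. If some $\widetilde\Omega_t$ is not positive definite, return $I$.

There are $O(\log n)$ iterations, each of polynomial cost. Later iterations use larger batches, so sample splitting costs only a constant factor.

We also consider a simpler estimator. Let $S$ be the sample covariance matrix of $G\log X$, and let $W$ have columns

$$
w_j\in\arg\min_{\|w\|_1\le M_p}\big\{\tfrac12w^\top Sw-w^\top Ge_j\big\}.
$$

Define $\check\Omega=GW+W^\top G-W^\top SW$.

## 3. Theoretical properties

Both estimators are invariant to the mean of $Y$, so we take $EY=0$. The first condition below is the one used for (1.1).

**Condition 1.** One of the following holds for all $a\in\{e_1,\dots,e_p,G\omega_1,\dots,G\omega_p\}\setminus\{0\}$.

(i) $E\exp\{\eta(a^\top Y)^2/\|a\|_2^2\}\le K$, for constants $\eta,K>0$.

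(ii) $E|a^\top Y|^\tau\le K\|a\|_2^\tau$ and $p\le Cn^{\tau_0}$, for constants $K>0$, $\tau>4$ and $0<\tau_0<\tau/4-1$.

**Condition 2.** For a constant $K$, $E(a^\top Y)^4\le K\|a\|_2^4$ for all $a\in\mathbb R^p$.

Condition 2 concerns all directions, but it needs only four moments and allows $p$ to grow exponentially in $n$. On $\mathcal U$ it holds for Gaussian $Y$, and it follows from either tail condition of Zhang, Wang and Lin (2025). Our main upper bound is as follows (proved in Supplementary Text S2).

**Theorem 1.** *Suppose $\Omega_0\in\mathcal U$ and Condition 2 holds. There are constants $c_0,C_0,C_1,C_2,C$, depending only on $(q,r,K,\theta)$, such that with probability at least $1-4p^{-\theta}$,*

$$
|\widehat\omega_{kl}-\omega^0_{kl}|\le\min\{|\omega^0_{kl}|,\ C(\psi+\iota)\}\qquad\text{for all }k,l. \tag{3.1}
$$

Since $\psi\le2M_p\lambda$ and $\iota\le M_p^2/p_d$, neither term exceeds its counterpart in (1.1) in order, and the second is smaller by a factor of at least $\sqrt p$.

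For example, suppose $q=0$, $s\lambda\le1$ and $s\le\sqrt{c_0p_d}$. Then the error is $O(\sqrt{(\log p)/n})$ for every $d$ and $M_p$. In contrast, (1.1) does not tend to zero whenever $p_d\le\sqrt p$.

Summing (3.1) with the inequality $\min(x,y)^a\le x^qy^{a-q}$ for $a=1,2$ gives the other norms. Sign recovery follows directly from (3.1).

**Corollary 1.** *On the event in Theorem 1,*

$$
\|\widehat\Omega-\Omega_0\|_2\le\|\widehat\Omega-\Omega_0\|_1\le Cs(\psi+\iota)^{1-q},\qquad
\frac1p\|\widehat\Omega-\Omega_0\|_{\rm F}^2\le Cs(\psi+\iota)^{2-q}.
$$

*If every nonzero entry of $\Omega_0$ exceeds $C(\psi+\iota)$ in absolute value, then $\operatorname{sgn}(\widehat\Omega)=\operatorname{sgn}(\Omega_0)$.*

The next result needs nothing beyond the assumptions of (1.1) (proved in Supplementary Text S3).

**Theorem 2.** *Suppose $\Omega_0\in\mathcal U$ and Condition 1 holds. For every $\theta>0$ there is a constant $C$ such that*

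$$
\|\check\Omega-\Omega_0\|_{\max}\le C\big(M_p\lambda+\mu+M_p\sqrt{\lambda\mu}\big)
\le C\Big(M_p\lambda+\frac{M_p^2}{p_d}+M_p^2\sqrt{\frac{\lambda}{p_d}}\Big).
$$

*This holds with probability $1-O(p^{-\theta})$ under (i), and with probability $1-O\{p^{-\theta}+n^{1+\tau_0-\tau/4}(\log p)^{\tau/4}\}$ under (ii).*

Thus the second term of (1.1) is multiplied by $p^{-1/2}+(\lambda p_d/p)^{1/2}$.

We now turn to optimality. Let $d_*=\#\{i:p_i\le2p_d\}$ count the vectors whose dimension is comparable to the smallest one. The following theorem is proved in Supplementary Texts S4–S6.

**Theorem 3.** *Let $Y\sim N(0,\Omega_0^{-1})$. There are constants $c,C>0$, depending only on $q$, such that if $\min\{r,s,M_p\}\ge C$, then*

$$
\inf_{\widetilde\Omega}\ \sup_{\Omega_0\in\mathcal U}\ \Pr\big(\|\widetilde\Omega-\Omega_0\|_{\max}\ge c\,\varepsilon\big)\ge\frac14
$$

*in each of the following cases, where the infimum is over all estimators.*

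*(a) $\varepsilon=\min\{1,\psi\}$, provided $p\ge C$ and $\min\{n,s\lambda^{-q}\}\le p^{1/3}$. This holds even if $Y$ is observed.*

*(b) $\varepsilon=\iota$, provided $0<q<1$ and $\log d_*\ge C(\log M)^2$.*

*(c) $\varepsilon=\mu$, provided $q=0$, $s\mu\ge C$ and $\log d_*\ge C\log M\,(\log n+\log M\log p_d)$.*

Part (a) adapts the argument of Ren et al. (2015) to $\mathcal U$. Parts (b) and (c) are the new lower bounds. Their requirements on $d_*$ allow $\log p$ to be polylogarithmic in $n$ and $p_d$, so they include regimes in which $\iota$ dominates $\psi$.

Under the dimension conditions of Theorem 3, Theorems 1 and 3 show that the minimax entrywise rate is

$$
\min\{1,\ \psi+\iota\}.
$$

The only exception is the constant-factor window $c_0<s\mu<C$ when $q=0$.

When $q=0$, $M_p\ge\sqrt s$ and $s\le p_d$, we have $s\mu=s^2/p_d$. Theorem 1, Theorem 3(c) and Proposition 1(c) then give the following transition.

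**Corollary 2.** *Let $Y$ be Gaussian, $q=0$, $p_1=\dots=p_d=m$ and $M_p\ge\sqrt s$. Fix $m,s,r$, with $s$ and $r$ above a sufficiently large absolute constant, and let $d\to\infty$.*

*(a) If $s\le\sqrt{c_0m}$, then $\widehat\Omega$ is uniformly consistent in max-norm whenever $n/\log p\to\infty$.*

*(b) If $C\sqrt m\le s\le m/(72r^4)$, then $\Omega_0$ is identifiable. Nevertheless, for large $d$ and all $n\le p^{c/\log s}$, every estimator has max-norm error at least $cs/m$ with probability at least $1/4$ at some $\Omega_0\in\mathcal U$.*

## 4. Conclusion

When there are many compositional vectors, the cost of losing their scales is the term $\iota$ in (2.1), which depends on the smallest dimension and not on the total dimension. For exactly sparse networks this cost is zero below the threshold $sM^2\asymp p_d$. Above the threshold, identifiability no longer ensures that logarithmically many samples suffice.

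Some questions remain open. Our upper bounds hold for every $d$, but we do not claim that $\iota$ is optimal when $d_*$ is small. We do not know the optimal rate under Condition 1 alone. Finally, the tuning uses the parameters of $\mathcal U$; adaptive tuning and numerical performance are not studied here.

## Supplementary Material

### S1. Proof of Proposition 1

We use two elementary facts. First,

$$
\|U^\top a\|_2\le\|a\|_1/\sqrt{p_d}\le\sqrt\mu\,\|a\|_1\qquad\text{for all }a. \tag{S1}
$$

Second, if $\rho^{-1}I\preceq\Omega\preceq\rho I$, then $\Omega^2\preceq\rho\Omega$ gives $B(\Omega)^\top B(\Omega)\preceq\rho(U^\top\Omega U)^{-1}$. Hence $\|B(\Omega)\|_2\le\rho$.

*Part (a).* By Hölder's inequality,

$$
\|\omega_j\|_1\le s^{1/(2-q)}\|\omega_j\|_2^{2(1-q)/(2-q)}\le rs^{1/(2-q)} .
$$

Thus $\|\omega_j\|_1\le rM$, and $\|U^\top\omega_j\|_2\le\min\{r,rM/\sqrt{p_d}\}=r\sqrt\mu$. The other bounds follow from $L_0e_j=B_0U^\top\omega_j$ and $(L_0)_{jk}=\omega_j^\top U(U^\top\Omega_0U)^{-1}U^\top\omega_k$.

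*Part (b).* For any $\Omega=\Omega_0+\Delta\succ0$, write $\Phi=\Phi(\Omega)$, $B=B(\Omega)$ and $E=\Phi-\Omega_c$. Since $\Phi\Sigma_0\Omega_c=\Phi$ and $\Phi\Omega^{-1}\Omega_c=\Omega_c$,

$$
E=\Phi(\Sigma_0-\Omega^{-1})\Omega_c=\Phi\Omega^{-1}\Delta\Sigma_0\Omega_c=(I-BU^\top)\Delta(I-UB_0^\top). \tag{S2}
$$

Consequently,

$$
\Delta-E=BU^\top\Delta+\Delta UB_0^\top-BU^\top\Delta UB_0^\top. \tag{S3}
$$

Also $E\Sigma_cE=\Phi\Sigma_c\Phi-2\Phi+\Omega_c$, so

$$
\Omega+\Phi-\Phi\Sigma_c\Phi-\Omega_0=(\Delta-E)-E\Sigma_cE. \tag{S4}
$$

Now let $\|\Delta\|_1\le1/(2r)$. Since $\|\Delta\|_2\le\|\Delta\|_1$, the eigenvalues of $\Omega$ lie in $[1/(2r),2r]$. By (a) and (S1), every row of $B$ and $B_0$ has Euclidean norm at most $C\sqrt\mu$. Then (S1) and (S3) give $\|\Delta-E\|_{\max}\le C\mu\|\Delta\|_1$. By (S2),

$$
\|Ee_j\|_2^2\le C\big(\|\Delta e_j\|_2^2+\mu\|\Delta\|_2^2\big)\le C(\|\Delta\|_{\max}+\mu)\|\Delta\|_1 .
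$$

Substituting both bounds in (S4) proves (b).

*Part (c).* Let $\Omega,\Omega_0\in\mathcal U$ and $E=0$. Each row of $\Delta$ has at most $2s$ nonzero entries, so Cauchy–Schwarz gives $\|\Delta U\|_{\rm F}\le\sqrt{2s/p_d}\,\|\Delta\|_{\rm F}$. By (S3),

$$
\|\Delta\|_{\rm F}\le3r^2\|\Delta U\|_{\rm F}\le\|\Delta\|_{\rm F}/2 .
$$

Hence $\Delta=0$. ∎

### S2. Proof of Theorem 1

**Lemma 1.** *For a suitable $C_0$, with probability at least $1-4p^{-\theta}$, every matrix $S_{i,t}[A,A']$ computed by the algorithm satisfies*

$$
\big|(S_{i,t}[A,A']-A^\top\Sigma_cA')_{jk}\big|\le C_0t^2\lambda\,\|Ae_j\|_2\|A'e_k\|_2\qquad\text{for all }j,k .
$$

*Proof.* Each batch is used at most once, and its arguments depend only on batches used earlier. Condition on those batches. For unit vectors $a,a'$, Condition 2 gives $E(a^\top\xi)^4\le2K$, so $(a^\top\xi)(a'^\top\xi)$ has variance at most $2K$.

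Suppose $n_t\ge k_t$. Each group then has size at least $n/(40t^3k_t)\ge c/(t^4\lambda^2)$. By Chebyshev's inequality, for large $C_0$ a group average errs by more than $C_0t^2\lambda$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-k_t/8}\le p^{-(\theta+2)t}$.

If $n_t<k_t$, then $t^2\lambda\ge c$, and the bound follows from $\|\Sigma_c\|_2\le r$. The total failure probability is at most $3\sum_{t\ge1}p^{2-(\theta+2)t}\le4p^{-\theta}$. ∎

We work on this event. Soft thresholding is nonexpansive and satisfies

$$
|\mathcal S_\delta(x+z)-x|\le\min\{|x|,2\delta\}\qquad\text{whenever }|z|\le\delta. \tag{S5}
$$

*Step 1.* The matrix $\bar\Sigma=\Sigma_c+P$ has eigenvalues in $[1/r,r]$, so $\|I-\bar\Sigma/r\|_2\le\rho:=1-r^{-2}$. Moreover,

$$
\bar\Sigma\omega_j-e_j=-Pe_j+(I-G\Sigma_0)P\omega_j,
$$

which has norm at most $C\sqrt\mu$ by Proposition 1(a).

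Fix $j$ and write $v_t=V_te_j$. The $j$th column of the matrix thresholded at iteration $t$ is

$$
(\omega_j+z_t)+(I-\bar\Sigma/r)(v_{t+1}-\omega_j)-r^{-1}(\bar\Sigma\omega_j-e_j),
$$

where $\|z_t\|_\infty\le C_0t^2\lambda$ because $\|v_{t+1}\|_2\le r$. For $\delta=C_0t^2\lambda$, (S5) gives

$$
\|\mathcal S_\delta(\omega_j+z_t)-\omega_j\|_2^2\le\min\{2M_p\delta,\ s(2\delta)^{2-q}\}\le Ct^4\psi .
$$

The projection is nonexpansive and fixes $\omega_j$. Therefore

$$
\|v_t-\omega_j\|_2\le\rho\|v_{t+1}-\omega_j\|_2+C\sqrt\mu+Ct^2\sqrt\psi .
$$

Since $\rho^{t_1}\le\lambda\le\sqrt\psi$ and $\sum_t t^2\rho^{t-1}\le C$, iteration yields $\|v_1-\omega_j\|_2^2\le C(\psi+\mu)$.

*Step 2.* We have $\Theta-\Omega_c=G(V_1-\Omega_0+L_0)$, whose columns have squared norm at most $C(\psi+\mu)$. Because $G\Theta=\Theta$,

$$
\Theta+\Theta^\top-\Theta^\top\Sigma_c\Theta=\Omega_0-L_0-(\Theta-\Omega_c)^\top\Sigma_c(\Theta-\Omega_c).
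$$

Lemma 1 and Proposition 1(a) now give $\|Z-\Omega_0\|_{\max}\le C_1(\psi+\mu)$, which fixes $C_1$.

If $s\mu^{1-q}>c_0$, then $\iota=\mu$ for $q=0$, and $\iota\ge c_0^{1/q}\mu$ for $q>0$. Hence $\mu\le C(\psi+\iota)$ whenever the algorithm stops at Step 2. In that case (S5) proves (3.1).

*Step 3.* Now $\psi<\mu$ and $s\mu^{1-q}\le c_0$. We show by downward induction that

$$
\|Z_t-\Omega_0\|_{\max}\le\delta_t. \tag{S6}
$$

This holds for $t=t_2$ by Step 2. Assume it for some $1\le t\le t_2$, and put $\Delta=\widetilde\Omega_t-\Omega_0$. Minimality of $t_2$ gives $\delta_t<4C_1\mu$. By (S5),

$$
\|\Delta\|_{\max}\le8C_1\mu,\qquad \|\Delta\|_1\le s(2\delta_t)^{1-q}\le8C_1c_0 .
$$

Take $c_0\le1/(16rC_1)$. Then $\widetilde\Omega_t\succ0$, $\|\Phi(\widetilde\Omega_t)\|_2\le2r$, and Proposition 1(b) applies. Together with Lemma 1 it gives

$$
\|Z_{t-1}-\Omega_0\|_{\max}\le4r^2C_0t^2\lambda+C_3\,s\mu\,\delta_t^{1-q},
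$$

where $C_3$ does not depend on $c_0$ or $C_2$.

Since $t^2\le2^{t+1}$, the first term is at most $\delta_t/4$ if $C_2\ge32r^2C_0$. For $q=0$, the second term is at most $C_3c_0\delta_t$. For $q>0$, we have $s\mu=\iota^q$ in the present case, so it is at most $C_3C_2^{-q}\delta_t$. Choosing $c_0$ small and $C_2$ large makes the second term at most $\delta_t/4$ in both cases.

This proves (S6) for $t-1$. Applying (S5) at $t=0$ gives (3.1). ∎

### S3. Proof of Theorem 2

We first show that, with the stated probability,

$$
\|S-\Sigma_c\|_{\max}+\|(S-\Sigma_c)\Omega_0\|_{\max}\le C\lambda. \tag{S7}
$$

The entries of $S$ and $S\Omega_0$ are sample covariances among the $2p$ variables $e_j^\top GY$ and $\omega_j^\top GY$. Since $\|Ge_j\|_1\le2$ and $\|G\omega_j\|_2\le r$, these variables have bounded sub-Gaussian norms under (i) and bounded $\tau$th moments under (ii).

Under (i), Bernstein's inequality for the variables and their pairwise products gives (S7) with probability $1-O(p^{-\theta})$.

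Under (ii), truncate each variable at $\lambda^{-1/2}$. The probability that any observation is changed is at most $Cnp\lambda^{\tau/2}=O\{n^{1+\tau_0-\tau/4}(\log p)^{\tau/4}\}$. By the fourth-moment bound, truncation changes the expectations of the variables and their products by $O(\lambda)$. The truncated products are bounded by $1/\lambda$ and have bounded variance, so Bernstein's inequality again gives (S7).

Let $\varepsilon=M_p\lambda+\mu+M_p\sqrt{\lambda\mu}$. Put $h_j=w_j-\omega_j$, $y_j=(h_j^\top Sh_j)^{1/2}$, $l_j=L_0e_j$ and

$$
\beta_j=S\omega_j-Ge_j=(S-\Sigma_c)\omega_j+\Sigma_cl_j .
$$

Since $\|h_j\|_1\le2M_p$, (S7) implies $h_j^\top\Sigma_ch_j\le y_j^2+CM_p^2\lambda$. By Cauchy–Schwarz and Proposition 1(a),

$$
|h_j^\top\beta_k|\le C\big(M_p\lambda+\sqrt\mu\,y_j+M_p\sqrt{\lambda\mu}\big).
$$

The vector $\omega_j$ is feasible, so optimality of $w_j$ gives $y_j^2\le-2h_j^\top\beta_j$. Hence $y_j^2\le C\varepsilon$ and $|h_j^\top\beta_k|\le C\varepsilon$ for all $j,k$. Finally, expanding the definition of $\check\Omega$ gives

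$$
\check\omega_{jk}-\omega^0_{jk}=-(L_0)_{jk}-l_j^\top\Sigma_cl_k-\omega_j^\top(S-\Sigma_c)\omega_k-h_j^\top\beta_k-h_k^\top\beta_j-h_j^\top Sh_k .
$$

Every term on the right is $O(\varepsilon)$. ∎

### S4. Proof of Theorem 3(a)

All three parts use Le Cam's inequality in the following form. Suppose two priors on $\mathcal U$ have supports at max-norm distance at least $2\delta$, and their mixture laws are within total variation distance $1/2$. Then every estimator errs by at least $\delta$ with probability at least $1/4$ at some parameter.

Let $a=\lambda/4$ and $k=\lfloor\min\{M_p/\lambda,\ s\lambda^{-q}/2,\ \lambda^{-2}\}\rfloor$, so that $1\le k\le p^{1/3}$. Take $k$ disjoint subsets of $\{2,\dots,p\}$, each of size $w=\lfloor(p-1)/k\rfloor$. Let $v$ equal $a$ at one independently and uniformly chosen position in each subset, and zero elsewhere. Then $\|v\|_2^2\le1/16$. The inverse of $\Sigma_v=I+e_1v^\top+ve_1^\top$ is

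$$
\Omega_v=I-e_1e_1^\top+\frac{(e_1-v)(e_1-v)^\top}{1-\|v\|_2^2}.
$$

Its eigenvalues lie in $[4/5,4/3]$. Each column has $\ell_1$-norm at most $1+\frac{16}{15}(1+M_p/4)$ and sum of $q$th powers at most $1+\frac{16}{15}(1+s/2)$. Thus $\Omega_v\in\mathcal U$, and

$$
\|\Omega_v-I\|_{\max}\ge\max\{a,ka^2\}\ge c\min\{1,\psi\}.
$$

For an independent copy $v'$, we have $v^\top v'=a^2J$ with $J\sim{\rm Bin}(k,1/w)$. The $\chi^2$-divergence of the mixture from $N(0,I)^{\otimes n}$ therefore satisfies

$$
1+\chi^2=E\det\{I-(\Sigma_v-I)(\Sigma_{v'}-I)\}^{-n/2}=E(1-a^2J)^{-n}\le Ep^{J/8}\le\exp(2k^2p^{-7/8}).
$$

This is at most $2$ for large $p$, so the total variation distance is at most $1/2$. ∎

### S5. A tree construction and proof of Theorem 3(b)

Write $m=p_d$, and let $2\le b\le m$ and $H\ge1$ be integers. Arrange blocks with sizes in $[m,2m]$ as the nodes of a complete $b$-ary tree, with leaves at height $0$ and root at height $H$. This uses at most $b^{H+1}$ blocks.

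Let $a^-$ denote the parent of node $a$. Partition each non-leaf block as evenly as possible into $b$ groups $\Gamma_a$, indexed by its children. Then $m/(2b)\le|\Gamma_a|\le4m/b$. Let $f_a$ be the unit-length indicator of $\Gamma_a$, and put $\alpha_a=f_a^\top u_{a^-}\le\sqrt{2/b}$. Thus $Gf_a=f_a-\alpha_au_{a^-}$, and the $\alpha_a^2$ sum to one over the children of any node.

**Lemma 2.** *There are an absolute constant $C_*\ge1$ and a symmetric matrix $\Omega_*=(\omega^*_{kl})$ such that*

$$
\tfrac12I\preceq\Omega_*\preceq C_*I,\qquad\|\Omega_*\|_1\le C_*\sqrt b,\qquad\max_l\sum_k|\omega^*_{kl}|^q\le C_*b^{1-q/2}.
$$

*Moreover, $\Omega_*u_a=u_a+2Gf_a$ for every non-root node $a$, and $\Omega_*u_a=u_a$ for all other blocks.*

*Proof.* For index sets $J$ and $J'$, partition $[0,1]$ into equal intervals $(Q_j)_{j\in J}$ and into equal intervals $(Q'_k)_{k\in J'}$. Let $T(J,J')$ be the $p\times p$ matrix supported on $J\times J'$ with entries $\sqrt{|J||J'|}\,|Q_j\cap Q'_k|$.

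These entries are inner products between two orthonormal systems in $L^2[0,1]$, so $\|T(J,J')\|_2\le1$. The matrix maps the unit-length indicator of $J'$ to that of $J$, and its transpose does the reverse. Its entries are at most $\min\{1,\sqrt{|J|/|J'|}\}$. It has at most $|J'|/|J|+2$ nonzero entries per row and at most $|J|/|J'|+2$ per column.

Summing over non-root nodes, define

$$
A=\sum_aT(\Gamma_a,I_a)-\sum_a\alpha_aT(I_{a^-},I_a).
$$

Then $U^\top A=0$. Also $Au_a=Gf_a$ for non-root nodes, and $Au_a=0$ for all other blocks.

The first sum has spectral norm at most one, because its terms have disjoint row supports and disjoint column supports. The same holds for the second sum after grouping siblings, by Cauchy–Schwarz and $\sum\alpha_a^2=1$. Thus $\|A\|_2\le2$. Each row and column of $A$ has $O(b)$ nonzero entries, all of size $O(b^{-1/2})$.

By Theorem 1.3 of Alon (2021), for every sufficiently large number of vertices there is a 4-regular graph whose nontrivial adjacency eigenvalues are at most $3.5$ in absolute value. On each large block, take twice the Laplacian of such a graph. On blocks of bounded size, take the Laplacian of the complete graph. This gives a block-diagonal matrix $N$ with $NU=0$ and $N\succeq G$, whose columns have boundedly many nonzero entries of bounded size.

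Set $\Omega_*=I+32N+2(A+A^\top)$. Since $A=GA$,

$$
y^\top\Omega_*y\ge\|y\|_2^2+32\|Gy\|_2^2-8\|Gy\|_2\|y\|_2\ge\|y\|_2^2/2 .
$$

The remaining claims follow from the properties of $A$ and $N$. ∎

Choose $b=\min\{m,\lfloor M^2/(4C_*)^2\rfloor\}$. When $s$ and $M_p$ exceed a large constant,

$$
b\ge2,\qquad c\mu\le b/m\le\mu,\qquad C_*\sqrt b\le M_p/4,\qquad C_*b^{1-q/2}\le s/4 .
$$

For $r\ge\max\{4,C_*+1\}$, it follows that $\Omega_*+D\in\mathcal U$ whenever $D$ is symmetric and

$$
\|D\|_1\le1/4,\qquad\max_l\sum_k|D_{kl}|^q\le s/2. \tag{S8}
$$

Given $x\in[0,1/4]$, define $x_H=x$ and $x_h=-x_{h+1}/(4+x_{h+1})$ for $0\le h<H$. Then

$$
|x_h|\le3^{-(H-h)}x,\qquad x_{h+1}=-\frac{4x_h}{1+x_h}. \tag{S9}
$$

Let $D=\sum_aD_a$, where the sum is over the nodes of the tree and $D_a$ is supported on $I_a\times I_a$. For a node $a$ of height $h\ge1$, take

$$
D_a=x_h\sum_{a'\text{ child of }a}f_{a'}f_{a'}^\top .
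$$

For a leaf, allow any symmetric $D_a$ with $D_au_a=x_0u_a$. The next lemma shows that the data depend on $D$ only through the leaves.

**Lemma 3.** *If $\|D\|_2\le1/4$, then*

$$
\Phi(\Omega_*+D)=\Phi(\Omega_*)+\sum_{a\text{ leaf}}GD_aG .
$$

*Proof.* Let $\Omega=\Omega_*+D$, and let $h(a)$ be the height of $a$. Every node satisfies $D_au_a=x_{h(a)}u_a$. Hence $G\Omega U=G\Omega_*U$, and $U^\top\Omega U$ is diagonal with entry $1+x_{h(a)}$ at node $a$. Substituting in

$$
\Phi(\Omega)=G\Omega G-(G\Omega U)(U^\top\Omega U)^{-1}(G\Omega U)^\top
$$

gives

$$
\Phi(\Omega)-\Phi(\Omega_*)=GDG+\sum_{a\text{ non-root}}\frac{4x_{h(a)}}{1+x_{h(a)}}\,Gf_af_a^\top G .
$$

By (S9), the last sum cancels the non-leaf part of $GDG$. ∎

Each non-leaf column of $D$ has $\ell_1$-norm at most $x$ and sum of $q$th powers at most $x^q(4m/b)^{1-q}$. In addition,

$$
D_{jj}\ge\frac{xb}{4m}\qquad\text{for every }j\text{ in the root block}. \tag{S10}
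$$

*Proof of Theorem 3(b).* Take $H=\lceil q^{-1}\log b\rceil$. The assumption on $d_*$ ensures $b^{H+1}\le d_*$. Set $D_a=x_0u_au_a^\top$ at the leaves, and take

$$
x=\min\Big\{\frac14,\ \Big(\frac s2\Big)^{1/q}\Big(\frac b{4m}\Big)^{1/q-1}\Big\}.
$$

A leaf column has $\ell_1$-norm $|x_0|$ and sum of $q$th powers at most $3^{-Hq}x^q(2m)^{1-q}\le x^q(4m/b)^{1-q}$. Hence (S8) holds.

At the leaves $GD_aG=0$. By Lemma 3, $\Omega_*$ and $\Omega_*+D$ therefore give the same law of $X$. By (S10), their max-norm distance is at least $c\min\{\mu,(s\mu)^{1/q}\}=c\,\iota$. Le Cam's inequality completes the proof. ∎

### S6. Proof of Theorem 3(c)

When $q=0$, the dense leaf perturbations used above are not allowed. We replace them by sparse random perturbations with matching moments.

**Lemma 4.** *For positive integers $w$ and $\ell$, let $\mathcal Z=\{z\in\{0,1,\dots\}^w:\sum_iz_i\le\ell\}$, and let $\pi_0$ be uniform on $\mathcal Z$. If $w|\epsilon|\le\{(w+1)(\ell+1)\}^{-\ell}$, there is a probability measure $\pi_1$ on $\mathcal Z$ such that*

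$$
E_{\pi_1}g(z)=E_{\pi_0}g(z+\epsilon1_w)
$$

*for every polynomial $g$ of degree at most $\ell$.*

*Proof.* For $y\in\mathbb R^w$ put $y_0=\ell-\sum_{i\ge1}y_i$, and define $z_0$ likewise. The polynomials $\phi_z(y)=\prod_{i=0}^w\binom{y_i}{z_i}$ satisfy $\phi_z(y)=1\{y=z\}$ on $\mathcal Z$. There are $\binom{w+\ell}{\ell}$ of them, so they form a Lagrange basis for the polynomials of degree at most $\ell$. Hence the weights

$$
\pi_1(z)=E_{y\sim\pi_0}\phi_z(y+\epsilon1_w)
$$

satisfy the required identities and sum to one.

It remains to check that they are nonnegative. Each $\phi_z$ is a product of $\ell$ factors of the form $(y_i-j)/(j+1)$ with $0\le j<\ell$. Each factor is at most $\ell$ in absolute value on $\mathcal Z$, and it changes by at most $w|\epsilon|\le1$ under the shift. Therefore

$$
|\pi_1(z)-\pi_0(z)|\le\ell(\ell+1)^{\ell-1}w|\epsilon|\le(w+1)^{-\ell}\le1/|\mathcal Z|=\pi_0(z).\qquad∎
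$$

**Lemma 5.** *Let $\Psi\succeq I/4$ and $H\ge3$. Let $g_E$ be the joint density of $n$ independent $N(0,(\Psi+E)^{-1})$ vectors. Suppose two finitely supported priors on symmetric matrices with $\|E\|_{\rm F}\le2^{-H}/(8\sqrt n)$ have the same moments up to order $\ell$. Then their mixtures are within total variation distance $2\cdot2^{-H(\ell+1)}$.*

*Proof.* Let $\nu_j$ be the eigenvalues of $\Psi^{-1/2}E\Psi^{-1/2}$, so that $\sum_j\nu_j^2\le4^{-H}/(4n)$. For complex $\zeta$ with $|\zeta|\le2^H$, we have $|\zeta\nu_j|\le1/2$. The function

$$
g_{\zeta E}(y_1,\dots,y_n)=g_0(y_1,\dots,y_n)\prod_j(1+\zeta\nu_j)^{n/2}\exp\Big(-\frac\zeta2\sum_iy_i^\top Ey_i\Big)
$$

is holomorphic in $\zeta$ on a neighborhood of this disc. On the disc,

$$
\int|g_{\zeta E}|=\prod_j\Big\{1+\frac{(\nu_j\operatorname{Im}\zeta)^2}{(1+\nu_j\operatorname{Re}\zeta)^2}\Big\}^{n/4}\le\exp\Big(n|\zeta|^2\sum_j\nu_j^2\Big)\le e^{1/4}.
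$$

By Cauchy's formula, the coefficient of $\zeta^i$ has $L^1$-norm at most $e^{1/4}2^{-Hi}$. For fixed data, this coefficient is a polynomial of degree $i$ in $E$. The terms with $i\le\ell$ therefore cancel between the two mixtures. Setting $\zeta=1$, the total variation distance is at most $e^{1/4}\sum_{i>\ell}2^{-Hi}\le2\cdot2^{-H(\ell+1)}$. ∎

*Proof of Theorem 3(c).* Use the construction of S5 with $\ell=\lceil\log_2b\rceil$, so that $\ell+1\le b\le\min\{m,s/4\}$. Put $\Lambda=\{(2m+1)(\ell+1)\}^\ell$. Let $H\ge3$ be the least integer with $(3/2)^H\ge24\ell\Lambda\sqrt{2nm}$, and set $\gamma=3^{-H}\Lambda$. Then

$$
3\ell\gamma\le\frac{2^{-H}}{8\sqrt{2nm}},\qquad H\le C(\log n+\log b\log m). \tag{S11}
$$

The assumption on $d_*$ again ensures $b^{H+1}\le d_*$.

On a leaf block of size $w$, let $\Pi_i$ be the symmetric permutation matrix with entries $1\{j+k\equiv i\bmod w\}$, and put $F_i=\Pi_i-I_w$. Then

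$$
F_i1_w=0,\qquad\sum_{i=1}^wF_i=-w\big(I_w-1_w1_w^\top/w\big). \tag{S12}
$$

We define two priors on $\Omega_*+D$, each independent across leaves.

- Under the first, take $x=0$, and at each leaf set $D_a=\gamma\sum_iz_iF_i$ with $z\sim\pi_0$.
- Under the second, take $x=1/4$, and at each leaf set $D_a=x_0I_w+\gamma\sum_iz_iF_i$ with $z\sim\pi_1$.

Here $\pi_1$ comes from Lemma 4 with $\epsilon=x_0/(\gamma w)$. The lemma applies because $w|\epsilon|\le1/\Lambda$ by (S9) and $w\le2m$.

Both priors are supported on $\mathcal U$. Indeed, a leaf column of $D$ has at most $\ell+1\le s/4$ nonzero entries and $\ell_1$-norm at most $3\ell\gamma\le1/4$. A non-leaf column has at most $4m/b$ nonzero entries, and this is at most $s/2$ because $s\mu\ge C$. Thus (S8) holds.

By Lemma 3, the observed vector $GY$ has precision matrix $\Phi(\Omega_*)+\sum_{a\text{ leaf}}E_a$ on the range of $G$, where $E_a=GD_aG$. By (S12), under the first and second priors respectively,

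$$
E_a=\gamma\sum_iz_iF_i\quad(z\sim\pi_0),\qquad E_a=\gamma\sum_i(z_i-\epsilon)F_i\quad(z\sim\pi_1).
$$

These two laws have the same moments up to order $\ell$. By (S11), both satisfy

$$
\|E_a\|_{\rm F}\le3\ell\gamma\sqrt{2m}\le2^{-H}/(8\sqrt n).
$$

Now switch the law of $E_a$ from the first prior to the second, one leaf at a time. At each switch, condition on the other leaves and put $\Psi=\Phi(\Omega_*)+\sum_{a'\ne a}E_{a'}$. We have $\Phi(\Omega_*)\succeq G/2$, and the sum is block diagonal with spectral norm at most $1/4$. Hence $\Psi\succeq G/4$, and Lemma 5 applies on the range of $G$. Summing over the $b^H$ leaves, the total variation distance between the two mixtures is at most

$$
2\,b^H2^{-H(\ell+1)}\le2^{1-H}\le\tfrac14 .
$$

By (S10), the supports of the two priors are at max-norm distance at least $b/(16m)\ge c\mu$. Le Cam's inequality completes the proof. ∎
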